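# Boosting Trivial Guarantees and the Geometry of Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee on false positives and false negatives is called *trivial* if a biased coin can meet it. Bressan et al. (2026) proved that every other guarantee $Z\subseteq[0,1]^2$ is boostable. The bias of the coin, however, must usually be estimated from data. We ask what follows when a learner meets a trivial guarantee with fewer examples than any coin, and show that such a learner can always be boosted. This gives an exact dichotomy at every sample size, accuracy and confidence. For example, a learner whose two errors are at most $1/4+\epsilon$ is boostable if it uses fewer than $c/\epsilon^2$ examples, and we find the sharp constant $c$. For a convex $Z$ touching the coin-attainable region, the threshold is of order $\epsilon^{-2/\kappa}$, where $\kappa$ is the *median* of $2$ and the two one-sided orders of contact of $Z$ with the common tangent. We also determine the optimal number of calls to the learner for convex $Z$. It is governed by a finite-sample margin, which can be positive when the usual margin is zero.

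## 1 Introduction

A screening test is judged by how often it raises a false alarm and how often it misses a case. Bressan et al. [3] model such requirements by a set $Z\subseteq[0,1]^2$. Given $m_0(\epsilon,\delta)$ examples, a *$Z$-learner* must return, with probability $1-\delta$, a hypothesis whose false-positive and false-negative errors exceed those of some point of $Z$ by at most $\epsilon$. They prove that all $Z$-learners can be boosted if the closed convex hull of $Z$ avoids
$$\mathcal C=\{z\in[0,1]^2:\sqrt{z_1}+\sqrt{z_2}\ge1\}.$$
Otherwise $Z$ is trivial: some $Z$-learner only ever predicts by tossing a coin.

This kind of triviality has a feature that the classical kind lacks. A fair coin has total error $1/2$ without seeing any data. The coin of [3] depends on the frequency of the labels, and spends $O(\epsilon^{-2}\log(1/\delta))$ examples estimating it. The dichotomy does not see this cost, because it allows every function $m_0$. We therefore ask:

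> *Can a learner be boosted merely because it meets a trivial guarantee quickly?*

Consider the trivial set $Z=\{(1/4,1/4)\}$. With $m$ examples, a learner cannot tell whether the negative label has probability $1/2+r$ or $1/2-r$, for $r$ a small multiple of $1/\sqrt m$. Its hypothesis must therefore often meet the guarantee in both cases. Its error rate on each class is then at most $(1/4+\epsilon)/(1/2+r)$, which is below $1/2$ when $\epsilon<r/2$. So a fast learner for this set is a weak learner.

Our first result shows that coins are the only obstruction. For every $Z$, sample size, accuracy and confidence, either a coin meets the guarantee or every learner that meets it can be boosted.

Our second result locates the threshold. It depends on the local shape of $Z$, and it can change when $Z$ is replaced by its convex hull.

Our third result gives the number of calls that boosting requires. It covers sets of margin zero, and for learners that use few examples it also improves the bound of [3] on sets of positive margin.

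### 1.1 Main Results

Domains $\mathcal X$ are countable, and $Z\subseteq[0,1]^2$ is nonempty and closed. As in [3], hypotheses may be randomized and the booster may use their prediction probabilities. Thus a hypothesis is a map $h:\mathcal X\to[0,1]$ giving the probability of predicting $+1$. For a target $f:\mathcal X\to\{\pm1\}$ and a distribution $\mathcal D$, its error vector is
$$\mathsf{errs}_{\mathcal D,f}(h)=\big(\mathbb E[h(x)\,\mathbb I\{f(x)=-1\}],\ \mathbb E[(1-h(x))\,\mathbb I\{f(x)=+1\}]\big).$$
The *excess* of $e\in\mathbb R^2$ over $Z$ is
$$\operatorname{exc}(e)=\min_{z\in Z}\max\{e_1-z_1,\ e_2-z_2\}.$$

**Definition 1 (Learner).** An algorithm $\mathcal A$ is a *$(Z,m,\epsilon,\delta)$-learner* for a class $\mathcal F$ if, for every $f\in\mathcal F$ and every $\mathcal D$, given $m$ i.i.d. labeled examples it returns $h$ such that $\operatorname{exc}(\mathsf{errs}_{\mathcal D,f}(h))\le\epsilon$ with probability at least $1-\delta$.

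A $Z$-learner in the sense of [3] is a $(Z,m_0(\epsilon,\delta),\epsilon,\delta)$-learner for all $\epsilon,\delta\in(0,1)$. We allow any $\epsilon\in\mathbb R$ and $\delta\in[0,1]$.

The *coin* $p\in[0,1]$ is the hypothesis $h\equiv p$. If the negative label has probability $q$, its error vector and excess are
$$e(p,q)=\big(pq,\ (1-p)(1-q)\big),\qquad \ell(p,q)=\operatorname{exc}(e(p,q)).$$
A *coin rule* is a list $\nu_0,\dots,\nu_m$ of distributions on $[0,1]$. On seeing $k$ negative labels, it returns a coin $p\sim\nu_k$.

**Definition 2 (Boostable and trivial guarantees).** The guarantee $(Z,m,\epsilon,\delta)$ is *boostable* if there is an oracle algorithm $B$ such that $B^{\mathcal A}$ is a PAC learner for $\mathcal F$ whenever $\mathcal A$ is a $(Z,m,\epsilon,\delta)$-learner for $\mathcal F$. It is *trivial* if some coin rule has $\mathbb P(\ell(p,q)>\epsilon)\le\delta$ for every $q\in[0,1]$, where $k\sim\mathrm{Bin}(m,q)$ and $p\sim\nu_k$.

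**Theorem 3 (Dichotomy at every sample size).** *Every guarantee $(Z,m,\epsilon,\delta)$ is either trivial or boostable, and not both. A single algorithm, which is told only $m$, boosts all the boostable ones.*

In particular, the sets called trivial in [3] are of two kinds.

**Corollary 4.** *If some coin $p$ has $\ell(p,q)\le0$ for all $q$, then no guarantee $(Z,m,\epsilon,\delta)$ with $\epsilon\ge0$ is boostable. Otherwise, for every $m$ there are $\epsilon,\delta>0$ for which it is boostable.*

A singleton $\{z\}$ is of the second kind exactly when $z_1+z_2<1$. This includes points deep inside $\mathcal C$.

For $\delta<1$, define the *finite-sample margin*
$$\gamma_m(\delta)=\min\{\epsilon:(Z,m,\epsilon,\delta)\text{ is trivial}\}.$$
The minimum exists by Lemma 10. By Theorem 3, a guarantee is boostable exactly when $\epsilon<\gamma_m(\delta)$. We compare this with the margin of [3],
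$$\gamma^*=\max_{s\in[0,1]}\Big(s(1-s)-\max_{z\in Z}\big((1-s)z_1+sz_2\big)\Big),\tag{1}$$
which is positive exactly when $\operatorname{conv}(Z)$ avoids $\mathcal C$. The objective is strictly concave. From now on $s$ denotes its maximizer, and $b=\min\{s,1-s\}$. If $\gamma^*\ge0$, then $0<s<1$ unless $Z$ contains $(0,1)$ or $(1,0)$, in which case a constant hypothesis meets the guarantee.

The *contact point* is $c=(s^2,(1-s)^2)$. The curve $\sqrt{z_1}+\sqrt{z_2}=1$ has tangent direction $d=(s,s-1)$ there. Define
$$\varphi(x)=\operatorname{exc}(c+xd)-\gamma^*,\qquad \psi(r)=\operatorname{median}\{\varphi(-r),\ \varphi(r),\ r^2\}.$$
Thus $\varphi$ measures how fast $Z$, shifted by its margin, falls away from the tangent.

**Theorem 5 (Median law).** *Let $Z$ be convex with $0<s<1$. Let $0<\delta\le1/3$, $m\ge\ln(1/\delta)$ and $\sigma=\sqrt{\ln(1/\delta)/m}$. Then*
$$\psi(b\sigma/40)\ \le\ \gamma_m(\delta)-\gamma^*\ \le\ \psi(4\sigma).$$

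Suppose that $\gamma^*=0$ and $\varphi(\pm r)=\Theta(r^{\kappa_\pm})$ as $r\downarrow0$. For small $\epsilon>0$, the transition from boostable to trivial then occurs at
$$m=\Theta\big(\epsilon^{-2/\kappa}\ln(1/\delta)\big),\qquad \kappa=\operatorname{median}\{\kappa_-,\kappa_+,2\}.$$

In two regimes we obtain the exact constant. Let $\Phi$ be the standard normal distribution function, and let $\mathrm{KL}(x\|q)$ be the divergence between Bernoulli distributions.

**Theorem 6 (Sharp thresholds).**

1. *Let $Z$ be convex with $0<s<1$. Suppose that $Z$ has a corner, meaning that $\lambda_\pm=\lim_{r\downarrow0}\varphi(\pm r)/r$ are both positive. Put $\lambda=\lambda_+\lambda_-/(\lambda_++\lambda_-)$. For every $\delta\in(0,1)$,*
$$\lim_{m\to\infty}\sqrt m\,(\gamma_m(\delta)-\gamma^*)=2\lambda\sqrt{s(1-s)}\;\Phi^{-1}(1-\delta/2).$$
2. *Let $Z$ and $\epsilon$ be arbitrary, and let $\delta_m$ be the least $\delta$ for which $(Z,m,\epsilon,\delta)$ is trivial. Then, with $\inf\emptyset=\infty$,*
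$$\lim_{m\to\infty}\frac1m\ln\frac1{\delta_m}=\inf_{x\in[0,1]}\ \sup_{p\in[0,1]}\ \inf_{q:\,\ell(p,q)>\epsilon}\mathrm{KL}(x\|q).$$

For $Z=\{(1/4,1/4)\}$, the transition is therefore at $m=(1+o(1))\,\Phi^{-1}(1-\delta/2)^2/(16\epsilon^2)$.

Finally we count calls. A booster *achieves error $\eta$* for a guarantee if its output has expected error at most $\eta$ for every domain, class, learner with that guarantee, target and distribution. Its sample size may be any function of $\eta$ and the guarantee.

**Theorem 7 (Optimal number of calls).** *Let $Z$ be convex with $0<s<1$, and let $0<\delta\le1/5$ and $0<\eta\le1/16$. Put*
$$\gamma_-=\gamma^*-\epsilon+\psi\Big(\frac{b}{400\sqrt m}\Big),\qquad \gamma_+=\gamma^*-\epsilon+\psi\Big(4\sqrt{\frac{\ln(2/\delta)}m}\Big),\qquad R(\gamma)=\frac1\gamma\min\Big\{\frac1\gamma,\ m\Big\}.$$

1. *If $\gamma_->0$ and $\gamma_-\ge\epsilon-\gamma^*$, then error $\eta$ is achieved with $T=O(R(\gamma_-)\ln(1/\eta))$ calls and $\mathrm{poly}(T,m,1/\eta)$ examples.*
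2. *If $m$ is large enough and $\gamma_+>0$ is small enough, then every booster achieving error $\eta$ needs $\Omega(R(\gamma_+)\ln(1/\eta))$ calls in the worst case.*

*All constants, including those in "large enough" and "small enough", depend only on $s$ and $\delta$.*

By Theorem 5, $\gamma_-$ and $\gamma_+$ bracket $\gamma_m(\delta)-\epsilon$, the amount by which the learner beats the best coin. The two bounds agree up to a constant factor whenever $\psi(2r)=O(\psi(r))$. The table gives examples with $\gamma^*=0$ and fixed $\delta$.

| Shape of $Z$ at the contact point | Transition at $m\asymp$ | Calls when $\epsilon=0$ |
|---|---|---|
| Corner, such as a single point | $\epsilon^{-2}$ | $\Theta(m\ln(1/\eta))$ |
| Polygon vertex with one edge along the tangent | $\epsilon^{-1}$ | $\Theta(m^2\ln(1/\eta))$ |
| Smooth with positive curvature | $\epsilon^{-1}$ | $\Theta(m^2\ln(1/\eta))$ |
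| Quartic contact | $\epsilon^{-1/2}$ | $\Theta(m^3\ln(1/\eta))$ |

**Technical challenges.** When $\gamma^*\le0$, no line strictly separates $Z$ from $\mathcal C$, and the guarantee under any one distribution is consistent with a useless hypothesis. The advantage must be extracted from several distributions that the learner cannot tell apart. On the other side, the plug-in coin is not optimal in general. The median arises because the best coin shifts its estimate to one side or shrinks it toward $s$. For Theorem 7, we show that the sample size constrains the variance of the hypothesis as well as its advantage.

### 1.2 Related Work

The closest works are [3] and its predecessor [2], which introduced $\mathcal C$. Both estimate the label marginal to construct trivial learners, and [2] notes that the region $z_1+z_2\ge1$ needs no estimate. Neither relates boostability to the learner's sample size. Goldman, Kearns and Schapire [7] studied the sample complexity of weak learning and separated deterministic from randomized hypotheses. Our Sections 5 and 6 weigh the gain from memorizing the sample against the fluctuation on unseen points, in the spirit of their work.

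Freund [5] showed that $\Theta(\gamma^{-2}\log(1/\eta))$ calls are optimal when only the edge $\gamma$ is specified (see also [11, Chapter 13]). Our lower bound adapts the noisy-target learner used for this result. Fewer calls are known to suffice for simple base classes [1] and for concept classes closed under XOR [9]. Theorem 7 assumes no such structure. Our algorithm is bipartite RankBoost [6], with a variance-dependent step and the final threshold of Rudin and Schapire [10].

The quantity $\gamma_m(\delta)$ is a minimax quantile, a notion studied in [8]. Bounding a minimax risk by a two-point geometric modulus goes back to Le Cam and to Donoho and Liu [4]. Theorem 6(2) uses the standard method of types.

## 2 Preliminaries

The function $\operatorname{exc}$ is monotone and satisfies $\operatorname{exc}(e+y\mathbf 1)=\operatorname{exc}(e)+y$, where $\mathbf 1=(1,1)$. Hence it is $1$-Lipschitz in $\ell_\infty$. We extend $e(p,q)$ and $\ell(p,q)$ to all real $p$ by the same formulas. Write $w_y=(1-y,y)$.

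**Lemma 8 (Normal form).** *For every $Z$ and $e\in\mathbb R^2$,*
$$\operatorname{exc}(e)\ge\gamma^*+w_s\cdot e-s(1-s).\tag{2}$$
*The function $\varphi$ is nonnegative and $1$-Lipschitz, and*
$$\ell(s+u,\ s+t)=\gamma^*+tu+\varphi(t+u).\tag{3}$$
*If $Z$ is convex, then $\operatorname{exc}$ and $\varphi$ are convex and $\varphi(0)=0$.*

*Proof.* Let $H(y)=\max_{z\in Z}w_y\cdot z$. A maximum is at least an average, so $\operatorname{exc}(e)\ge w_s\cdot e-H(s)$. This is (2). Since $w_s\cdot(c+xd)=s(1-s)$, we get $\varphi\ge0$. The Lipschitz bound follows from $\|d\|_\infty\le1$. Expanding both coordinates gives
$$e(s+u,s+t)=c+(t+u)d+tu\mathbf 1,$$
which proves (3).

If $Z$ is convex, the minimax theorem gives $\operatorname{exc}(e)=\max_{y\in[0,1]}(w_y\cdot e-H(y))$, which is convex. We have $w_y\cdot c=y(1-y)+(y-s)^2$. So the concave function $y\mapsto w_y\cdot c-H(y)$ equals $\gamma^*$ at $s$ and is everywhere at most $\gamma^*+(y-s)^2$. By concavity its maximum is $\gamma^*$, that is, $\varphi(0)=0$. ∎

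For convex $Z$ it follows that $\varphi(r)$, $\varphi(-r)$ and $\psi(r)$ are nondecreasing in $r\ge0$, and that $\psi(r)\le\psi(2r)/2$.

Fix a target $f$, and distributions $\mathcal D^-$ and $\mathcal D^+$ on its negative and positive points. Let $\mathcal D_q=q\mathcal D^-+(1-q)\mathcal D^+$. The *bias*, *advantage*, *variance* and *gain* of a hypothesis $h$ are
$$p=\frac{\mathbb E_{\mathcal D^+}h+\mathbb E_{\mathcal D^-}h}2,\qquad a=\frac{\mathbb E_{\mathcal D^+}h-\mathbb E_{\mathcal D^-}h}2,\qquad V=\operatorname{Var}_{\mathcal D^+}h+\operatorname{Var}_{\mathcal D^-}h,\qquad G=\frac{a^2}{V+|a|},$$
with $0/0=0$. As $V,|a|\le1/2$, we have $a^2\le G\le1/2$. Direct computation gives $\mathsf{errs}_{\mathcal D_q,f}(h)=e(p,q)-a\cdot(q,1-q)$. Writing $a_+=\max\{a,0\}$, we obtain, for every $q$,
$$\ell(p,q)\le\operatorname{exc}(\mathsf{errs}_{\mathcal D_q,f}(h))+a_+.\tag{4}$$

We use the following standard inequalities [12, Section 2.4]:

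- $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$.
- $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker) and $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ (Bretagnolle–Huber).
- Every test between $P$ and $P'$ has average error at least $\frac14\big(\sum\sqrt{PP'}\big)^2$ (Le Cam). The sum is called the *affinity*.

We also use the Berry–Esseen theorem in the following form. If independent centered variables are bounded in absolute value by $B$ and their sum has variance $v^2>0$, then the distribution function of the sum is within $B/v$ of that of $N(0,v^2)$.

## 3 Boosting Without a Margin

The algorithm keeps separate weights on the two classes and chooses the label marginal itself.

> **Algorithm 1.**
> **Input:** sample $(x_i,y_i)_{i=1}^n$; learner $\mathcal A$; integers $m,T$; distribution $\pi$ on $[0,1]$.
>
> 1. If all labels agree, return that constant. Otherwise set $F\equiv0$.
> 2. Repeat $T$ times:
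>    - Let $W_\pm=\sum_{i:\,y_i=\pm1}e^{-y_iF(x_i)}$. Let $\mathcal D^\pm$ give mass $e^{-y_iF(x_i)}/W_\pm$ to each example with label $\pm1$.
>    - Draw $q\sim\pi$ and $S\sim\mathcal D_q^m$, and obtain $h=\mathcal A(S)$.
>    - Compute $a$ and $V$ for $h$. Set $F\leftarrow F+\beta h$, where $\beta=a/(V+|a|)$.
> 3. Recompute $W_\pm$ and return $x\mapsto\operatorname{sign}\big(F(x)-\frac12\ln(W_-/W_+)\big)$.

**Lemma 9.** *Suppose that for every $f\in\mathcal F$ and all $\mathcal D^\pm$, a call made as in Step 2 has $\mathbb E\,G\ge g$. Then the output of Algorithm 1 has expected error at most $e^{-gT/4}+O\big(\sqrt{Tm\ln n/n}\big)$.*

*Proof.* We have $|\beta|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. So one round multiplies $W_\pm$ by at most $\exp(\mp\beta\,\mathbb E_{\mathcal D^\pm}h+\beta^2\operatorname{Var}_{\mathcal D^\pm}h)$. It therefore multiplies $W_+W_-$ by at most $e^{-2\beta a+\beta^2V}\le e^{-G}$.

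The threshold $\tau=\frac12\ln(W_-/W_+)$ makes at most $e^\tau W_++e^{-\tau}W_-=2\sqrt{W_+W_-}$ training mistakes. This quantity is initially at most $n$, and each round multiplies it by at most $e^{-G/2}\le1-G/4$. So the expected training error is at most $e^{-gT/4}$.

For generalization we use a compression argument, as in [11, Section 4.2]. Fix the random seeds of the $T$ calls. Each sequence of $Tm$ indices in $[n]$ determines $T$ hypotheses, which are independent of the examples not indexed. The output is an affine threshold function of these hypotheses for some sequence, and such functions have VC dimension at most $T+1$. Apply the VC inequality to the examples not indexed, and take a union bound over the $n^{Tm}$ sequences. With probability $1-1/n$, the true error exceeds the training error by $O(\sqrt{Tm\ln n/n})$. ∎

**Lemma 10.** *If $(Z,m,\epsilon,\delta)$ is not trivial, then for some $\Delta>0$ neither is $(Z,m,\epsilon+\Delta,\delta+\Delta)$.*

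*Proof.* The space of coin rules is compact in the weak topology. For $q\in[0,1]$ and $j\in\mathbb N$, let $O_{q,j}$ consist of the rules with $\mathbb P(\ell(p,q)>\epsilon+1/j)>\delta+1/j$ under marginal $q$. Since $\ell$ is continuous, $O_{q,j}$ is open by the portmanteau theorem. These sets increase with $j$, and by assumption they cover the space. Take a finite subcover, and let $\Delta=1/j$ for the largest $j$ in it. ∎

**Proof of Theorem 3.** A trivial guarantee is met for the class of all functions on $\mathbb N$. That class is not PAC learnable, so the guarantee is not boostable.

Now suppose the guarantee is not trivial, and take $\Delta$ from Lemma 10. Fix a learner $\mathcal A$, a target, and distributions $\mathcal D^\pm$. Let $S_k$ consist of $k$ draws from $\mathcal D^-$ and $m-k$ draws from $\mathcal D^+$, in uniformly random order. For every $q$, drawing $k\sim\mathrm{Bin}(m,q)$ and then $S_k$ produces a sample from $\mathcal D_q^m$.

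Let $\nu_k$ be the law of the bias of $\mathcal A(S_k)$. This is a coin rule, so there is a $q$ under which $\ell(p,q)>\epsilon+\Delta$ with probability greater than $\delta+\Delta$. Under $\mathcal D_q$, the learner has excess greater than $\epsilon$ with probability at most $\delta$. By (4), $a>\Delta$ with probability greater than $\Delta$. The same then holds for $\mathcal A(S_k)$ for at least one $k$.

Run Algorithm 1 with $\pi$ uniform. Then $k$ is uniform on $\{0,\dots,m\}$, so $\mathbb E\,G\ge\mathbb E\,a^2\ge\Delta^3/(m+1)$ in every round. With $T=\lceil\sqrt n\rceil$, Lemma 9 shows that the expected error tends to zero, uniformly in the target and the distribution. Markov's inequality gives a PAC learner. ∎

**Proof of Corollary 4.** In the first case the constant rule shows triviality. For the second, suppose that $(Z,m,0,0)$ is trivial. Every $q\in(0,1)$ gives $k=0$ positive probability, so the support of $\nu_0$ lies in the closed set $\{p:\ell(p,q)\le0\}$. Any point of this support works for all $q\in(0,1)$, and by continuity for all $q$. In the second case $(Z,m,0,0)$ is therefore not trivial, and Lemma 10 and Theorem 3 apply. ∎

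**A remark on positive margins.** By (3), $\ell(p,s)\ge\gamma^*$ for every $p$. So Theorem 3 boosts every learner with $\epsilon<\gamma^*$ and any $\delta<1$. This recovers the adaptive boosting theorem of [3] without a confidence amplification step.

## 4 The Finite-Sample Margin

We first construct a good coin rule. Let $J=[s^2,\ 1-(1-s)^2]$, which is contained in $[b^2,1-b^2]$.

**Lemma 11.** *Let $Z$ be convex with $0<s<1$.*

1. *If $p'$ is the projection of $p\in\mathbb R$ onto $J$, then $\ell(p',q)\le\max\{\ell(p,q),\gamma^*\}$ for all $q\in[0,1]$.*
2. *Let $0<\delta\le1/2$ and $\sigma=\sqrt{\ln(1/\delta)/m}$. There is a deterministic coin rule with values in $J$ that, for every $q$, has $\ell(p,q)\le\gamma^*+\psi(4\sigma)$ with probability at least $1-\delta$.*

*Proof.* Let $p_0=\min\{s^2/q,\ 1-(1-s)^2\}$, which lies in $J$. Then $p_0q\le s^2$. Also $(1-p_0)(1-q)\le(1-s)^2$. This is immediate for the second value of $p_0$, and follows from $q+s^2/q\ge2s$ for the first. Hence $\ell(p_0,q)\le\operatorname{exc}(c)=\gamma^*$. The point $p'$ lies between $p$ and $p_0$, and $\ell(\cdot,q)$ is convex. This proves part 1.

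For part 2 it now suffices to choose a real number $p=s+u$ and project it. Let $t=q-s$ and $\hat t=k/m-s$. By Hoeffding's inequality, $t\in I=[\hat t-\sigma,\hat t+\sigma]$ except with probability $2\delta^2\le\delta$. On this event, (3) and $tu\le(t+u)^2/4$ give three bounds on $\ell-\gamma^*$.

- If $u=-\min I$, then $t+u\in[0,2\sigma]$, and the bound is $\sigma^2+\varphi(2\sigma)$.
- If $u=-\max I$, then $t+u\in[-2\sigma,0]$, and the bound is $\sigma^2+\varphi(-2\sigma)$.
- If $-u$ is the point of $I$ nearest to $0$, then $tu\le0$ and $|t+u|\le2\sigma$, and the bound is $\max\{\varphi(-2\sigma),\varphi(2\sigma)\}$.

Use the rule with the smallest bound. Since $\operatorname{median}\{A,B,C\}=\min\{B,\max\{A,C\}\}$ when $A\le B$, that bound is at most $2\psi(2\sigma)\le\psi(4\sigma)$. ∎

Next we show that no coin does much better against two nearby marginals.

**Lemma 12.** *Let $0<s<1$. For $0<r\le b$, put $\omega(r)=\min_{p\in[0,1]}\max\{\ell(p,s+r),\ \ell(p,s-r)\}$.*

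1. *If $Z$ is convex, then $\omega(r)\ge\gamma^*+\psi(r/4)$.*
2. *For any $Z$, with $\delta,m,\sigma$ as in Theorem 5, we have $\gamma_m(\delta)\ge\omega(r)$ whenever $r\le b\sigma/10$.*

*Proof.* By (3), part 1 concerns the larger of $ru+\varphi(u+r)$ and $-ru+\varphi(u-r)$. Reflecting $\varphi$ if necessary, assume $u\ge0$. The maximum of any two of three numbers is at least their median.

If $u\ge r/2$, the first expression is at least $r^2/2+\varphi(r)\ge\psi(r/2)$. If $u<r/2$, the average of the two expressions is at least
$$\tfrac12\big(\varphi(r)+\varphi(-r/2)\big)\ge\tfrac12\psi(r/2)\ge\psi(r/4).$$

For part 2, suppose a coin rule meets the guarantee with $\epsilon<\omega(r)$. No coin has excess at most $\epsilon$ at both $s+r$ and $s-r$. So the rule gives a test between these marginals with both errors at most $\delta$, and the two binomial laws have total variation at least $1-2\delta$.

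Since $r\le b/10$, their divergence is at most $9mr^2/b\le0.045\ln(1/\delta)$. The Bretagnolle–Huber inequality then gives $4\delta^{0.955}(1-\delta)\ge1$. But the left side increases on $(0,1/3]$ and is below $0.94$ at $1/3$, a contradiction. ∎

**Proof of Theorem 5.** The upper bound is Lemma 11. The lower bound is Lemma 12 with $r=b\sigma/10$. ∎

Convexity matters here, although it plays no role in the dichotomy of [3].

**Proposition 13.** *Suppose that $\gamma^*=0$, that $0<s<1$, and that no point of $Z$ dominates $c$. With $\delta,m,\sigma$ as in Theorem 5, $\gamma_m(\delta)=\Theta(\sigma)$, with constants depending on $Z$.*

*Proof.* The upper bound uses the coin of [3]. For $q\in(0,1)$, (1) gives $z\in Z$ with $z_1/q+z_2/(1-q)\ge1$, so $p=\min\{1,z_1/q\}$ has $\ell(p,q)\le0$. For $q\in\{0,1\}$, a constant hypothesis is error-free. Apply this to the estimate $k/m$. As $\ell$ is $1$-Lipschitz in $q$, Hoeffding's inequality gives $\gamma_m(\delta)\le\sigma$.

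For the lower bound, let $u_0=\varphi(0)/4>0$ and $r=\sigma\min\{b/10,u_0\}$. Given $u$, choose $t=\pm r$ with $tu\ge0$. If $|u|\ge u_0$, then $tu\ge ru_0$. Otherwise $\varphi(t+u)\ge\varphi(0)-2u_0\ge ru_0$. Thus $\omega(r)\ge ru_0$, and Lemma 12(2) applies. ∎

**Discussion.** The set $\{(0,1/2),(1/2,0)\}$ appears in [3] as a trivial union of boostable sets. By Proposition 13, it is boostable below a threshold of order $\epsilon^{-2}\ln(1/\delta)$ examples. Its convex hull is met by a fair coin, and so is never boostable for $\epsilon\ge0$. For general nonconvex $Z$, Theorems 3 and 6(2) give the exact criterion and its high-confidence asymptotics. We do not have a closed form like Theorem 5 at fixed $\delta$.

## 5 The Number of Calls

**Proof of Theorem 7(1).** Run Algorithm 1 with $\pi$ concentrated on $s$, and write $\gamma=\gamma_-$. Fix $\mathcal D^\pm$, and let $h=\mathcal A(S)$ with $S\sim\mathcal D_s^m$. By Lemma 9, it suffices to prove $\mathbb E\,G=\Omega(1/R(\gamma))$.

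*Step 1: the advantage is large.* Let $r=b/(100\sqrt m)$. By Pinsker's inequality, $\mathcal D_s^m$ is within total variation $0.01$ of each of $\mathcal D_{s\pm r}^m$. So with probability at least $1-2\delta-0.02\ge0.58$, the hypothesis $h$ has excess at most $\epsilon$ under both $\mathcal D_{s+r}$ and $\mathcal D_{s-r}$. In that case (4) and Lemma 12(1) give $\epsilon+a_+\ge\gamma^*+\psi(r/4)$. Hence
$$\mathbb P(a\ge\gamma)\ge0.58.\tag{5}$$
Since $G\ge a^2$, this finishes the proof when $\gamma\ge1/m$.

*Step 2: the variance is small.* Let $\gamma<1/m$ and $N=\lceil100m/\gamma\rceil$. Independently of $(S,h)$, draw a pool of $N$ points from $\mathcal D^+$ and a pool of $N$ points from $\mathcal D^-$. Write the difference between the averages of $h$ on the two pools as $2a+\Xi$. Given $h$, the variable $\Xi$ has variance $V/N$ and is a sum of independent centered terms bounded by $1/N$.

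Assign each example of $S$ an independent uniform position in the pool of its label, and overwrite that position with it. In a collision, keep the first example. Let $\mathcal D'$ mix the uniform distributions on the modified negative and positive pools, with weights $s$ and $1-s$.

Given the labels and positions, the modified pools are still i.i.d. pools. They are therefore independent of the labels and positions. So, given the modified pools, the entries at the assigned positions form an i.i.d. sample from $\mathcal D'$. This sample equals $S$ unless there is a collision, which has probability at most $m^2/N\le0.01$. It follows that $h$ has excess at most $\epsilon$ under $\mathcal D'$, except with probability $\delta+0.01\le0.21$.

Let $a'$ be the advantage of $h$ on the modified pools, so that $2a'\le2a+\Xi+m/N$. By (2), the excess under $\mathcal D'$ is at least $\gamma^*-2s(1-s)a'$. Since $\epsilon-\gamma^*\le\gamma$ and $s(1-s)\ge b/2$, excess at most $\epsilon$ forces $2a'\ge-2\gamma/b$. Therefore
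$$\mathbb P\big(\Xi<-(2a_++3\gamma/b)\big)\le0.21.\tag{6}$$

Let $\mathcal B$ be the event $2a_++3\gamma/b\le0.01\sqrt{V/N}$, which depends only on $h$. On $\mathcal B$ we have $1/N\le0.01\sqrt{V/N}$. By Berry–Esseen, the event in (6) then has conditional probability at least $\Phi(-0.01)-0.01\ge0.48$. Thus $\mathbb P(\mathcal B)\le0.21/0.48<0.44$.

Together with (5), this shows that with probability at least $0.14$ we have both $a\ge\gamma$ and $\sqrt{V/N}\le400a/b$. On that event, $1/G=V/a^2+1/a=O(m/\gamma)$. ∎

**Comparison with the margin bound.** With a known separating direction, the algorithm of [3] makes $O((\gamma^*)^{-2}\ln n)$ calls on a sample of size $n$. At a corner with slopes bounded away from zero, and for $0\le\epsilon\le\gamma^*/2$, Theorem 7 gives $O(\min\{(\gamma^*)^{-2},m\}\ln(1/\eta))$. This stays bounded as the margin tends to zero.

## 6 Lower Bound

We build a learner that meets the guarantee while revealing little about the target. It starts from the coin of Lemma 11, memorizes its sample, and gives a noisy label on a random subset of the other points.

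**Proof of Theorem 7(2).** Write $\gamma=\gamma_+$. Choose $K$ with $4/K+1/(b\sqrt K)\le\delta/4$, and set
$$\theta=\frac2{b^2}\max\Big\{\gamma,\frac Km\Big\},\qquad \rho=\frac{\gamma}{\max\{\gamma,K/m\}}.$$
For $m$ large enough and $\gamma$ small enough, $\theta\le b\le1/2$. Note that
$$\rho\theta b^2=2\gamma,\qquad K\rho/m\le\gamma,\qquad \rho\theta^2=O(1/R(\gamma)).$$

*The learner.* For a function $f$ on a finite domain, define a learner $\mathcal A_f$ for the class $\{f\}$. It computes $p\in J$ by Lemma 11(2), with failure probability $\delta/2$. At each point of its input, it predicts the first label supplied for that point. At every other point $x$, independently, it sets
$$h(x)=\begin{cases}p&\text{with probability }1-\rho,\\ \text{a Bernoulli}(p)\text{ bit}&\text{with probability }\rho(1-\theta),\\ \mathbb I\{f(x)=+1\}&\text{with probability }\rho\theta.\end{cases}$$

*The learner meets the guarantee.* Fix $\mathcal D$, with point masses $\mu_x$ and negative-label probability $q$. We ignore points of mass zero. Let $h_0=(1-\rho\theta)p+\rho\theta\,\mathbb I\{f=+1\}$, which is the mean of $h$ off the sample. Its error vector is $(1-\rho\theta)e(p,q)$.

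Since $c\ge b^2\mathbf 1$, we have $\operatorname{exc}(0)\le\gamma^*-b^2$. With probability at least $1-\delta/2$, Lemma 11 gives $\ell(p,q)\le\epsilon+\gamma$. Also $\gamma^*\le\epsilon+\gamma$. On this event, convexity yields
$$\operatorname{exc}(\mathsf{errs}(h_0))\le\epsilon+\gamma-\rho\theta b^2=\epsilon-\gamma.$$
So it suffices to show that each error of $h$ exceeds that of $h_0$ by more than $K\rho/m$ with probability at most $\delta/4$. We treat false positives; false negatives are symmetric.

Let $U$ be the mass of the set of negative points in the sample $S$. Let $\sum'$ range over the negative points outside $S$, and define
$$Q=\sum\nolimits'\frac{\mu_x^2}{U+\mu_x}.$$
We claim that $\mathbb E\,Q\le1/(m+1)$. Draw $m+1$ examples. If an example is negative and its point occurs only once, score it by its mass divided by the mass of the set of negative points drawn. Give all other examples score zero. The scores are exchangeable and sum to at most one, and the last has expectation $\mathbb E\,Q$. This proves the claim.

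Put $\zeta_x=h(x)-h_0(x)$ and $\xi=\sum'\mu_x\zeta_x$. Memorization saves $(1-\rho\theta)pU\ge b^2U/2$. So the false-positive error of $h$ exceeds that of $h_0$ by at most $\xi-b^2U/2$.

Given $S$, the $\zeta_x$ in this sum are independent and centered, with $\mathbb E|\zeta_x|\le2\rho$ and $\mathbb E\zeta_x^2\le\rho$. The terms with $\mu_x>U$ have total mass at most $2Q$. The others have total squared mass at most $2UQ$. Hence
$$\mathbb E\big[|\xi|\ \big|\ S\big]\le4\rho Q+\sqrt{2\rho UQ}.$$
By Markov's inequality and the inequality of arithmetic and geometric means,
$$\mathbb P\Big(\xi>\frac{b^2U}2+\frac{K\rho}m\ \Big|\ S\Big)\le\frac{4mQ}K+\sqrt{\frac{mQ}{b^2K}}.$$
The right side has expectation at most $4/K+1/(b\sqrt K)\le\delta/4$. Thus $\mathcal A_f$ is a $(Z,m,\epsilon,\delta)$-learner for $\{f\}$.

*Each call reveals little.* Suppose a booster uses $n$ examples and at most $T$ calls. We let it submit arbitrary labeled samples and read each returned hypothesis in full. Take $\mathcal D$ uniform on $2n$ points and $f$ uniformly random. A test point $x$ lies outside the booster's sample with probability at least $1/2$. Condition on such an $x$, on the sample, on the booster's randomness, and on all values of $f$ other than $f(x)$.

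Given the history, only the entry $h(x)$ of the next answer has a law that depends on $f(x)$. If $x$ is in the input of the call, even that law does not. Otherwise the two possible laws agree on the outcome $p$. On each of the outcomes $0$ and $1$, they differ by $\rho\theta$ and are both at least $\rho b^2/2$. Their affinity is therefore
$$1-\tfrac12\sum\big(\sqrt P-\sqrt{P'}\big)^2\ \ge\ 1-\frac{\rho\theta^2}{2b^2}\ \ge\ e^{-\rho\theta^2/b^2}.$$
By induction on the calls, the two laws of the whole transcript have affinity at least $e^{-T\rho\theta^2/b^2}$. By Le Cam's inequality, the expected error averaged over $f$ is at least $\frac18e^{-2T\rho\theta^2/b^2}$. For this to be at most $\eta$, we need
$$T\ge\frac{b^2}{2\rho\theta^2}\ln\frac1{8\eta}=\Omega\big(R(\gamma)\ln(1/\eta)\big).\qquad∎$$

## References

[1] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. *STOC*, 2021.

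[2] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. Of dice and games: A theory of generalized boosting. *COLT*, 2025.

[3] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.

[4] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics* 19, 1991.

[5] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121, 1995.

[6] Y. Freund, R. Iyer, R. Schapire, Y. Singer. An efficient boosting algorithm for combining preferences. *JMLR* 4, 2003.

[7] S. Goldman, M. Kearns, R. Schapire. On the sample complexity of weak learning. *COLT*, 1990.

[8] T. Ma, K. Verchand, R. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

[9] A. Prairie, L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.

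[10] C. Rudin, R. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *JMLR* 10, 2009.

[11] R. Schapire, Y. Freund. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

[12] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Technical Claims

### A.1 Proof of Theorem 6(1)

Let $v=\sqrt{s(1-s)}$ and $y_\delta=\Phi^{-1}(1-\delta/2)>0$. With $t=q-s$, $u=p-s$ and $x=t+u$, equation (3) reads
$$\ell-\gamma^*=tx-t^2+\varphi(x).$$

*Upper bound.* Fix $y>y_\delta$. Let $r=yv/\sqrt m$ and $\hat t=k/m-s$, and choose
$$u=-\hat t+r\,\frac{\lambda_--\lambda_+}{\lambda_-+\lambda_+}.$$
If $|\hat t-t|\le r$, then $x\in[-2r\lambda/\lambda_-,\ 2r\lambda/\lambda_+]$, so
$$\ell-\gamma^*\le x^2/4+\varphi(x)\le(2\lambda+o(1))r.$$
By Berry–Esseen, the probability of this event tends to $2\Phi(y)-1>1-\delta$, uniformly over $|t|\le m^{-1/8}$.

If $|t|>m^{-1/8}$, Chebyshev's inequality gives $|x|\le m^{-1/3}$ with probability $1-o(1)$, again uniformly. In that case $\ell-\gamma^*\le2m^{-1/3}-m^{-1/4}$, which is negative for large $m$. Project the coin by Lemma 11(1), and let $y\downarrow y_\delta$.

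*Lower bound.* Fix $0<y<y'<y_\delta$. Suppose that for infinitely many $m$, a coin rule meets the guarantee with $\epsilon=\gamma^*+2\lambda vy/\sqrt m$. Fix an integer $M$, and let $t_j=2jvy'/\sqrt m$ for $j=1,\dots,M$.

Convexity gives $\varphi(x)\ge\max\{\lambda_+x,-\lambda_-x\}$. So if $\ell(s+u,s+t_j)\le\epsilon$, then
$$-\frac{2\lambda vy+o(1)}{\lambda_-\sqrt m}\ \le\ t_j+u\ \le\ \frac{2\lambda vy+o(1)}{\lambda_+\sqrt m}.$$
This interval has length $(2vy+o(1))/\sqrt m$, which is less than the spacing of the $t_j$. For large $m$, each coin therefore succeeds for at most one $j$.

Let $P_j=\mathrm{Bin}(m,s+t_j)$. Summing the success probabilities gives
$$M(1-\delta)\le\sum_k\max_jP_j(k)\le1+\sum_{j<M}\mathrm{TV}(P_j,P_{j+1}),$$
where we used $\max_jP_j\le P_1+\sum_{j<M}(P_{j+1}-P_j)_+$.

Binomial laws have monotone likelihood ratios, so each total variation is the largest gap between two distribution functions. By Berry–Esseen, it tends to $2\Phi(y')-1<1-\delta$. This is a contradiction for large $M$. Let $y\uparrow y_\delta$. ∎

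### A.2 Proof of Theorem 6(2)

Let $E$ be the claimed limit.

*Upper bound on $\delta_m$.* There is nothing to prove if $E=0$. Otherwise fix $0<E'<E$. For each $k$, choose a coin $p$ such that every $q$ with $\ell(p,q)>\epsilon$ has $\mathrm{KL}(k/m\|q)>E'$. By the Chernoff bound applied to each tail, $\mathbb P_q(\mathrm{KL}(k/m\|q)>E')\le2e^{-mE'}$. Hence $\delta_m\le2e^{-mE'}$.

*Lower bound on $\delta_m$.* There is nothing to prove if $E=\infty$. Otherwise fix $E'>E$. There is an $x$ such that every coin $p$ has some $q$ with $\ell(p,q)>\epsilon$ and $\mathrm{KL}(x\|q)<E'$. The sets $\{p:\ell(p,q)>\epsilon\}$ are open, so a finite set $\mathcal Q$ of such $q$ suffices to cover $[0,1]$.

Let $k=\lfloor xm\rfloor$. For large $m$, we have $\mathrm{KL}(k/m\|q)<E'$ for all $q\in\mathcal Q$. This follows from continuity when $0<q<1$. When $q\in\{0,1\}$, finiteness of the divergence forces $x=q=k/m$.

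For any coin rule, some $q\in\mathcal Q$ has $\nu_k\{p:\ell(p,q)>\epsilon\}\ge1/|\mathcal Q|$. The standard bound $\mathbb P_q(k)\ge e^{-m\,\mathrm{KL}(k/m\|q)}/(m+1)$ then gives
$$\delta_m\ge\frac{e^{-mE'}}{|\mathcal Q|(m+1)}.$$
Letting $E'\to E$ in both bounds completes the proof. ∎
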